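\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\avg}[1]{\langle #1\rangle_*}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Spectral Landmarks:\\ Sharp Configurations as Global Minimizers\\ of the Spectral Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral alignment $F(Z)$ measures how far the leading $s$-dimensional eigenspace of a kernel lies from the span of its translates at $m$ landmarks. Schreiber observed that its minimizers are evenly spaced, and proved that tight sampling sets minimize an upper bound for $F$ and that symmetric configurations are critical points. For the Gaussian kernel of bandwidth $\ell$ we identify global minimizers of $F$ itself. (i) On $\Sph^2$, the regular tetrahedron, octahedron and icosahedron are the unique minimizers for $m=4,6,12$, for every $\ell$ and every $s\le m$ at which the spectrum has a gap. (ii) In any dimension, a sharp configuration with $N$ inner products is a minimizer for every $\ell$ if the eigenspace consists of the harmonics of degree at most $M\le N/2$. For the remaining $s\le m$ it is a minimizer under an explicit smallness condition on $\ell$. (iii) On the circle, with $s\le m$ odd, equispaced landmarks are the unique minimizers if $m\ge 2s-2$, if $m\ge64/\ell^2$, or if $\ell\le\frac34\sin(\pi/m)$. For each bandwidth this leaves only finitely many pairs $(s,m)$ undecided.
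\end{abstract}

\tableofcontents

\section{Introduction}

A Nystr\"om approximation works in the span $U_Z$ of the translates of a kernel at landmarks $Z=\{z_1,\dots,z_m\}$. When the object of interest is the leading eigenspace $V_s$ of the kernel operator, Schreiber \cite{Sch} proposed to choose $Z$ by minimizing the \emph{spectral alignment} $F(Z)=\sum_{j\le s}\sin^2\theta_j$, where the $\theta_j$ are the principal angles between $V_s$ and $U_Z$ in the reproducing kernel Hilbert space. With Gaussian kernels, the optimizer in \cite{Sch} returns regular polygons on the circle and the regular tetrahedron, octahedron and icosahedron on the sphere.

The main theorem behind this observation states that, for $m=s$, tight sampling sets minimize a certain upper bound for $F$ \cite[Thm.~7]{Sch}. It is complemented by the criticality of symmetric orbits \cite[Thm.~12]{Sch}. Neither statement shows that any configuration is even a local minimizer of $F$. That requires a sharp lower bound. The obstacle is that $F$ involves the inverse of the landmark Gram matrix, so it is not a sum over pairs of landmarks.

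This paper supplies such lower bounds. We first write the improvement of $Z$ over a reference configuration as a \emph{gain} that is sublinear in the kernel (Section~\ref{sec:gain}). The kernel may then be cut into pieces that are estimated separately. Pieces of low degree are handled by the design property of the reference configuration. The others are handled by an inequality between the trace and the norm of a matrix of bounded rank.

We then show that sharp configurations are global minimizers in a wide range of cases (Theorem~\ref{thm:main}). The class includes regular polygons, simplices, cross-polytopes, the icosahedron, the minimal vectors of the $E_8$ and Leech lattices, and all tight sampling sets with $s>1$ on spheres. The general part of the theorem rests on a positivity property of Lagrange interpolation (Section~\ref{sec:even}). It covers every bandwidth when the degree of $V_s$ is at most half the number of inner products, and every $s\le m$ when the kernel is narrow.

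Finally, we treat the two spaces studied in \cite{Sch}. On the circle we obtain all but finitely many pairs $(s,m)$ for each bandwidth (Section~\ref{sec:circle}). On $\Sph^2$ we settle $m=4,6,12$ for all bandwidths (Section~\ref{sec:sphere}). We do not prove that every sharp configuration is optimal for all $s\le m$ and all bandwidths. In particular, a bounded interval of bandwidths remains open for polygons with $5\le s\le m<2s-2$, and for simplices on $\Sph^{n-1}$ with $n\ge4$ and $s=m$.

\section{Background and Related work}

Sharp configurations were introduced by Levenshtein \cite{Lev}. Extending the method of Yudin \cite{Yud}, Cohn and Kumar \cite{CK} proved that they minimize every pair energy that is completely monotonic in the squared distance. Borodachov et al.\ \cite{BBD} extended the underlying bounds to points with prescribed positive weights. From this literature we take the idea of interpolating the kernel at the inner products of the candidate. Its next step, which discards a pointwise nonnegative remainder, is not available here, because the pair weights that arise from $F$ are free and have both signs.

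Signed weights can be handled by Vyb\'iral's variant of the Schur product theorem \cite{Vyb}, which says that $A\circ A\succeq\frac1m\mathbf 1\mathbf 1^\top$ for a real $m\times m$ correlation matrix $A$. It was refined in \cite{Kha,HKNV}, and Krieg and Vyb\'iral \cite{KV} derived lower bounds for quadrature by writing a kernel as a sum of squares of kernels. Lemma~\ref{lem:rank} is a vector-valued version of this technique. Its second part uses the representation of inner products by anticommuting matrices, familiar from \cite{Tsi}. The proof of Lemma~\ref{lem:adm} borrows two ideas from birth and death chains, namely duality \cite{DF} and preservation of sign patterns \cite{KM}.

For $s=1$, minimizing $F$ is the problem of optimal quadrature with free nodes and weights. On the circle, the rectangle rule is known to be optimal for classes defined by variation diminishing kernels \cite{Hoa}. We know of no earlier determination of a global minimizer of $F$ for a Gaussian kernel with $s>1$.

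\subsection{Setting and conventions}

We work on $\Sph^{n-1}$, $n\ge2$, with the uniform probability measure $\mu$. Let $\Yc_k$ be the real spherical harmonics of degree $k$, let $d_k=\dim\Yc_k$, and let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$. Then
\[
tP_k=p_kP_{k+1}+q_kP_{k-1},\qquad p_k+q_k=1,\qquad q_0=0,\qquad q_k=\frac{k}{2k+n-2}\le\frac12\quad(k\ge1).
\]
The addition formula gives $O(n)$-equivariant maps $\phi_k:\Sph^{n-1}\to\Yc_k$ with $\langle\phi_k(x),\phi_k(y)\rangle=P_k(x\cdot y)$. The only vectors of $\Yc_k$ fixed by the stabilizer of $x$ are the multiples of $\phi_k(x)$.

Landmarks are always distinct, and $\gamma[Z]$ is the matrix with entries $\gamma(z_i\cdot z_j)$. Let $\Kc$ be the cone of functions $\gamma=\sum_k\gamma_kP_k$ with $\gamma_k\ge0$ and $\sum_k\gamma_k<\infty$. It is closed under products, and $\gamma[Z]\succeq0$ for $\gamma\in\Kc$.

Put $e_\tau(t)=e^{\tau(t-1)}$, so that $e_\tau\in\Kc$ and $e_\tau[Z]\succ0$ for $\tau>0$. The Gaussian kernel $\exp(-\|x-y\|^2/2\ell^2)$ equals $e_\alpha(x\cdot y)$ with $\alpha=1/\ell^2$. We have $e_\alpha=\sum_kd_k\beta_kP_k$, with eigenvalues $\beta_k$ proportional to the Bessel functions $I_{k+n/2-1}(\alpha)$. Amos's bound for their ratios \cite{Amos} reads
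\begin{equation}\label{eq:amos}
\frac{\beta_k}{\beta_{k+1}}\ \ge\ y+\sqrt{1+y^2},\qquad y=\frac{2k+n-1}{2\alpha}.
\end{equation}
The spectral gaps therefore occur at $s=d_0+\dots+d_M$. We always take $s$ of this form, with $s\le m$. The closed form of the alignment in \cite{Sch} becomes
\begin{equation}\label{eq:F}
F(Z)=s-\sum_{k\le M}d_k\beta_k\tr\big(e_\alpha[Z]^{-1}P_k[Z]\big).
\end{equation}

If $h$ is the polynomial of degree less than $r$ that interpolates $e_\alpha$ at real nodes $x_1,\dots,x_r$, repetitions allowed, then the Hermite--Genocchi formula for divided differences gives
\begin{equation}\label{eq:HG}
e_\alpha(t)=h(t)+\prod_{i=1}^r(t-x_i)\int_0^\alpha e_\tau(t)\,\omega(\tau)\,d\tau,\qquad \omega>0\text{ on }(0,\alpha).
\end{equation}
We call an integral of this form a \emph{Gaussian mixture}.

\subsection{Sharp configurations}

A set $Z^*\subset\Sph^{n-1}$ of $m\ge2$ points is \emph{sharp} if exactly $N$ inner products $t_1<\dots<t_N$ occur between distinct points and $Z^*$ is a spherical $(2N-1)$-design. For $M\ge1$ the tight sampling sets of \cite{Sch} are the tight $2M$-designs, and these are sharp with $N=M$ \cite{DGS}.

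Fix a sharp $Z^*$ and put $\avg f=m^{-2}\sum_{x,y\in Z^*}f(x\cdot y)$. This is a positive rule with nodes $1,t_1,\dots,t_N$ and weight $1/m$ at $1$. By the design property, $\avg{P_iP_k}=\delta_{ik}/d_k$ whenever $i+k\le2N-1$. Let
\[
C(t)=\prod_{i=1}^N\frac{t-t_i}{1-t_i}.
\]
For $k<N$ its coefficients are $C_k=d_k\avg{CP_k}=d_k/m$, and $C_N>0$, so $C\in\Kc$. Since $C[Z^*]=I$ has rank at most $d_0+\dots+d_N$, the assumption $s\le m$ implies $M\le N$. If $M=N$, then $m=s$, and $C(1)=1$ gives $C_N=d_N/m$.

The identity $C[Z]=I$ says that all inner products between distinct points of $Z$ lie in $\{t_1,\dots,t_N\}$. For regular polygons, simplices, cross-polytopes, the icosahedron, and the $E_8$ and Leech minimal vectors, this forces $Z$ to be isometric to $Z^*$. Indeed, each of these is the only $m$-point set on its sphere with inner products at most $t_N$ \cite[Table~1 and Appendix~A]{CK}.

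\section{The Gain functional}\label{sec:gain}

We compare an arbitrary $m$-point set $Z$ with $Z^*$ one degree at a time. For $\gamma\in\Kc$ and $w=(w_1,\dots,w_m)\in\Yc_k^m$ put
\[
\Qc_\gamma(w)=\sum_{i,j}\gamma(z_i\cdot z_j)\langle w_i,w_j\rangle,\qquad L(w)=\sum_j\langle w_j,\phi_k(z_j)\rangle,\qquad v_k(\gamma)=\avg{\gamma P_k}.
\]
The \emph{gain} of $Z$ in degree $k$, and its weighted sum for a polynomial $W=\sum_kW_kP_k\in\Kc$, are
\[
\xi_k(\gamma)=\sup_w\big\{v_k(\gamma)(2L(w)-1)-\Qc_\gamma(w)\big\},\qquad \Xi(W,\gamma)=\sum_{k:\,W_k\ne0}W_k\,\xi_k(\gamma).
\]
As a supremum of linear functionals, $\xi_k$ is positively homogeneous and subadditive in $\gamma$, also under integrals. Completing the square gives
\begin{equation}\label{eq:xi}
\xi_k(\gamma)=v_k(\gamma)^2\tr\big(\gamma[Z]^{-1}P_k[Z]\big)-v_k(\gamma)
\end{equation}
when $\gamma[Z]\succ0$. In that case we extend $\Xi$ linearly to all polynomials $W$. If $\gamma[Z]$ is singular but $\gamma_k>0$, then its range contains that of $P_k[Z]$, and \eqref{eq:xi} holds with the pseudoinverse.

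Write $v_k=v_k(e_\alpha)>0$ and define
\[
b_k=\frac{\beta_k}{v_k^2},\qquad W^*=\sum_{k\le M}d_kb_kP_k,\qquad F^*=\sum_{k\le M}d_k\Big(1-\frac{\beta_k}{v_k}\Big).
\]
Combining \eqref{eq:F} and \eqref{eq:xi} yields
\begin{equation}\label{eq:gain}
\boxed{\ F(Z)=F^*-\Xi(W^*,e_\alpha).\ }
\end{equation}
At $Z=Z^*$ the choice $w_j=\phi_k(z_j)/m$ shows that $\xi_k\ge0$, so $F(Z^*)\le F^*$. To prove that $Z^*$ is a minimizer with value $F^*$, it therefore suffices to show that $\Xi(W^*,e_\alpha)\le0$ for every $Z$.

\subsection{Three inequalities}

The first inequality disposes of kernels that $Z^*$ integrates exactly.

\begin{lemma}[Exact kernels]\label{lem:exact}
If $\gamma\in\Kc$ and $v_k(\gamma)=\gamma_k/d_k$, then $\xi_k(\gamma)\le0$. This applies whenever $\gamma$ is a polynomial and $Z^*$ is a $(k+\deg\gamma)$-design.
\end{lemma}
\begin{proof}
We have $\Qc_\gamma(w)\ge\gamma_k\|\sum_jw_j\phi_k(z_j)^\top\|_F^2\ge(\gamma_k/d_k)L(w)^2$, and $L^2\ge2L-1$.
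\end{proof}

The second moves a factor from the kernel to the weight.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $\gamma\in\Kc$, let $W\in\Kc$ be a polynomial, and let $B$ be a polynomial with nonnegative monomial coefficients. Then $\Xi(W,B\gamma)\le\Xi(BW,\gamma)$.
\end{lemma}
\begin{proof}
By subadditivity and iteration it suffices to take $B=t$ and $W=P_k$. For $k=0$, omit the terms of degree $k-1$ below. The vectors $(\sqrt{p_k}\phi_{k+1}(x),\sqrt{q_k}\phi_{k-1}(x))$ span $\Yc_{k+1}\oplus\Yc_{k-1}$, and they have the same inner products as the vectors $\phi_k(x)\otimes x$. Hence an equivariant isometry $\iota$ into $\Yc_k\otimes\R^n$ maps the former to the latter. Define $w^\pm$ by $\iota^*(w_j\otimes z_j)=(\sqrt{p_k}\,w_j^+,\sqrt{q_k}\,w_j^-)$. Since $\gamma[Z]\succeq0$,
\[
\Qc_{t\gamma}(w)\ge p_k\Qc_\gamma(w^+)+q_k\Qc_\gamma(w^-).
\]
The functional $w_j\mapsto\langle w_j^\pm,\phi_{k\pm1}(z_j)\rangle$ is invariant under the stabilizer of $z_j$ and equals $1$ at $\phi_k(z_j)$. So it is $\langle w_j,\phi_k(z_j)\rangle$, and $L(w^\pm)=L(w)$. Together with $v_k(t\gamma)=p_kv_{k+1}(\gamma)+q_kv_{k-1}(\gamma)$, this gives $\xi_k(t\gamma)\le p_k\xi_{k+1}(\gamma)+q_k\xi_{k-1}(\gamma)$.
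\end{proof}

The third is where the number of landmarks enters. If a square matrix $T$ has rank at most $r$ and $\Pi$ is the orthogonal projector onto its range, then expanding $\|T-\Pi\|_F^2\ge0$ gives
\begin{equation}\label{eq:rank}
2\re\tr T-\|T\|_F^2\le r,\qquad\text{and by scaling}\qquad|\tr T|^2\le r\|T\|_F^2 .
\end{equation}
Equality in the first inequality makes $T$ an orthogonal projector of rank $r$.

To produce a factor $1+t$, fix anticommuting Hermitian matrices $\Gamma_1,\dots,\Gamma_n$ of some size $2\varrho$ with $\Gamma_a^2=I$. Put $\hat x=\sum_ax_a\Gamma_a$ and $E_j=(I+\hat z_j)/2$. These are orthogonal projectors of rank $\varrho$, and
\begin{equation}\label{eq:spin}
\hat z_jE_j=E_j,\qquad \tr(\hat xE_j)=\varrho\,x\cdot z_j,\qquad \tr(E_iE_j)=\varrho\,\frac{1+z_i\cdot z_j}2 .
\end{equation}

\begin{lemma}[Rank bound]\label{lem:rank}
Let $W\in\Kc$ be a polynomial and let $\chi\in\Kc$, with $W(1)=\chi(1)=1$ and $\chi[Z]\succ0$.
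\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $W\chi$ vanishes at $t_1,\dots,t_N$, then $\Xi(W,W\chi^2)\le0$, with equality only if $(W\chi)[Z]=I$.
\item If $(1+t)W\chi$ vanishes at $t_1,\dots,t_N$, then $\Xi(W,(1+t)W\chi^2)\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma=W\chi^2$ in (a) and $\gamma=\frac{1+t}2W\chi^2$ in (b). Then $\gamma[Z]\succ0$ and $v_k(\gamma)=1/m$ for all $k$. Choose unit vectors $c_j$ and $u_j$ with Gram matrices $W[Z]$ and $\chi[Z]$. By \eqref{eq:xi},
\[
m^2\,\Xi(W,\gamma)+m=\tr\big(\gamma[Z]^{-1}W[Z]\big)=\max_w\Big\{2\sum_j\langle w_j,c_j\rangle-\Qc_\gamma(w)\Big\},
\]
where the $w_j$ range over the space containing the $c_j$. Put $T_j=(w_j\otimes u_j)(c_j\otimes u_j)^\top$. In (a), the expression in braces is $2\tr T-\|T\|_F^2$ for $T=\sum_jT_j$, which has rank at most $m$. In (b), it is $\varrho^{-1}(2\tr T-\|T\|_F^2)$ for $T=\sum_jT_j\otimes E_j$, which has rank at most $m\varrho$. Both inequalities follow from \eqref{eq:rank}.

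If equality holds in (a), the maximizing $T$ is the orthogonal projector onto the span of the vectors $c_j\otimes u_j$, whose Gram matrix is $A=(W\chi)[Z]$. Thus $w_j\otimes u_j=\sum_i(A^{-1})_{ij}\,c_i\otimes u_i$. The $u_i$ are linearly independent, so $A^{-1}$ is diagonal and $A=I$.
\end{proof}

\section{Evenly Spaced Global Minimizers}\label{sec:even}

We can now state the main result. The overlap of the translates at $Z^*$ is measured by
\[
S_0=\frac1m\sum_{x\ne y\in Z^*}e_\alpha(x\cdot y),\qquad S_1=\frac\alpha m\sum_{x\ne y\in Z^*}(1-x\cdot y)\,e_\alpha(x\cdot y),
\]
and both quantities tend to $0$ with $\ell$.

\begin{theorem}[Sharp configurations minimize the alignment]\label{thm:main}
Let $Z^*\subset\Sph^{n-1}$ be a sharp configuration with $m$ points and $N$ inner products, and let $s=d_0+\dots+d_M\le m$. Suppose that one of the following holds.
\begin{enumerate}[label=(\roman*),leftmargin=*]
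\item $2M\le N$, and $\ell$ is arbitrary.
\item $S_0<1$ and $4S_1\le(n-1)(1-S_0)^2$.
\item $Z^*$ is the regular $m$-gon in $\Sph^1$, and $m\ge64/\ell^2$.
\item $Z^*$ is the regular simplex with $n+1$ vertices, and $\ell\ge1$.
\item $Z^*$ is the regular triangle in $\Sph^1$, or the regular tetrahedron, octahedron or icosahedron in $\Sph^2$, and $\ell$ is arbitrary.
\end{enumerate}
Then every set $Z$ of $m$ landmarks satisfies
\[
\boxed{\ F(Z)\ \ge\ F(Z^*)=\sum_{k\le M}d_k\Big(1-\frac{\beta_k}{v_k}\Big),\ }
\]
with equality only if all inner products between distinct points of $Z$ lie in $\{t_1,\dots,t_N\}$.
\end{theorem}

This section proves (i) and (ii). Case (iii) is proved in Appendix~\ref{app:circle}, and cases (iv) and (v) in Section~\ref{sec:sphere}.

\subsection{Admissible Weights}

For a polynomial $W$ of degree less than $N$, let $\nu_\sigma$ be the Lagrange interpolant of $We_\sigma$ at $t_1,\dots,t_N$. We call $W$ \emph{admissible} if $\nu_\sigma\in\Kc$ for all $\sigma\ge0$. The admissible polynomials form a convex cone.

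\begin{lemma}[Two admissible families]\label{lem:adm}
The following polynomials are admissible:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\sum_{k<N}d_ka_kP_k$, whenever $a_0\ge\dots\ge a_{N-1}\ge0$;
\item $P_k$, whenever $2k\le N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $U_i(\sigma)=\avg{We_\sigma P_i}$ for $0\le i\le N$, and $x_i=U_i-U_{i+1}$ for $0\le i<N$. Since $P_i-P_N$ vanishes at $1$, we have $U_i-U_N=\avg{\nu_\sigma(P_i-P_N)}$. By the design property, the coefficient of $P_i$ in $\nu_\sigma$ is therefore $d_i(x_i+\dots+x_{N-1})$. We must show that these tail sums are nonnegative.

On the nodes $1,t_1,\dots,t_N$, the polynomials $P_0,\dots,P_N$ form an orthogonal basis for $\avg{\cdot}$, and $tP_N$ is orthogonal to $P_0,\dots,P_{N-2}$. So $tP_N=\tilde qP_{N-1}+(1-\tilde q)P_N$ on the nodes. Here $0\le\tilde q\le1$, because $\avg{\cdot}$ is nonnegative on $tP_NP_{N-1}$ and $tP_N^2$, which lie in $\Kc$. Set $r_i=q_{i+1}$ for $i<N-1$, and $r_{N-1}=\tilde q$. The recurrence gives $x'=Ax$, where
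\[
(Ax)_i=r_{i-1}x_{i-1}+p_{i+1}x_{i+1}-(p_i+r_i)x_i,\qquad x_{-1}=x_N=0 .
\]
For $0<\epsilon\le\frac14$, the matrix $I+\epsilon A$ has diagonal entries at least $\frac12$ and other entries in $[0,\frac14]$. Any closed set preserved by all these matrices is preserved by $e^{\sigma A}$, and likewise for the transposes. In case (a) we have $x(0)\ge0$, so $x(\sigma)\ge0$ and we are done.

In case (b) we may assume $k\ge1$ and take $W=d_kP_k$. Then $x_{k-1}(0)=-1$, $x_k(0)=1$, and the other entries vanish. Consider the vectors for which there is a $j$ with $x_i\le0$ for $i\le j$ and $x_i\ge0$ for $i>j$. Under $I+\epsilon A$, only the entries $j$ and $j+1$ can violate these signs. The first does so only if $|x_j|<x_{j+1}/2$, and the second only if $x_{j+1}<|x_j|/2$. They cannot both do so, and hence this set of vectors is preserved. For such a vector all tail sums are nonnegative as soon as the total sum is.

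The total sum is $y_k(\sigma)-y_{k-1}(\sigma)$, where $y(\sigma)=e^{\sigma A^\top}\mathbf 1$ and
\[
(A^\top y)_i=p_i(y_{i-1}-y_i)+r_i(y_{i+1}-y_i),\qquad y_{-1}=y_N=0 .
\]
Since $2k-1\le N-1$, it suffices to show that $I+\epsilon A^\top$ preserves the inequalities
\[
y_i\le y_j\qquad(-1\le i<j,\quad i+j\le N-1),
\]
which hold initially. For $i=-1$ they express nonnegativity. Let $i\ge0$ and $\delta=y_j-y_i$. We have $p_i\ge r_j$, because $j=N-1$ forces $i=0$ and $p_i=1$. As $y_{i-1}\le\min(y_i,y_{j+1})$,
\[
r_j(y_{j+1}-y_j)-p_i(y_{i-1}-y_i)\ge(p_i-r_j)(y_i-y_{i-1})-r_j\delta\ge-\delta .
\]
If $j>i+1$, then $y_i\le y_{i+1}\le y_{j-1}$ and $p_j\ge\frac12\ge r_i$, so
\[
p_j(y_{j-1}-y_j)-r_i(y_{i+1}-y_i)\ge(p_j-r_i)(y_{i+1}-y_i)-p_j\delta\ge-\delta .
\]
If $j=i+1$, the left side equals $-(p_j+r_i)\delta\ge-2\delta$. In both cases the new difference is at least $(1-3\epsilon)\delta\ge0$.
\end{proof}

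\subsection{A Monotonicity Argument}

Admissibility allows us to transfer a Gaussian factor continuously from the kernel to the weight. Along the way we split off multiples of $C$, which the rank bound controls.

\begin{proposition}[Admissible weights have no gain]\label{prop:adm}
Let $W$ be a nonzero admissible polynomial, or let $W=C$. Then $\Xi(W,e_\alpha)\le0$ for every $\alpha>0$, with equality only if $C[Z]=I$.
\end{proposition}
\begin{proof}
Apply \eqref{eq:HG} with the nodes $t_1,\dots,t_N$. The constant $1$ is admissible, so $h\in\Kc$, and Lemma~\ref{lem:exact} gives $\xi_k(h)\le0$ for $k\le N$. By subadditivity it suffices to prove the assertion with $Ce_\tau$ in place of $e_\alpha$, for each $\tau>0$. For $W=C$ this is Lemma~\ref{lem:rank}(a) with $\chi=e_{\tau/2}$.

Now let $W$ be admissible. By \eqref{eq:xi}, $\xi_k(Ce_\tau)$ is smooth in $\tau>0$. For $\gamma=Ce_\tau$, Lemma~\ref{lem:transfer} gives $\xi_k((1-\epsilon)\gamma+\epsilon t\gamma)\le(1-\epsilon)\xi_k(\gamma)+\epsilon\,\Xi(tP_k,\gamma)$. Differentiating at $\epsilon=0$ yields
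\[
\partial_\tau\,\xi_k(Ce_\tau)\le\Xi\big((t-1)P_k,Ce_\tau\big).
\]
The interpolants satisfy $\partial_\sigma\nu_\sigma=(t-1)\nu_\sigma-c(\sigma)C$, where $c(\sigma)\ge0$ is a fixed positive multiple of the coefficient of $t^{N-1}$ in $\nu_\sigma$. That coefficient is $\sum_iW(t_i)e_\sigma(t_i)/C'(t_i)$, a nonzero exponential sum, so its zeros are isolated. Since $\nu_\sigma\in\Kc$, we obtain for $0\le\sigma<\tau$
\[
\frac{d}{d\sigma}\,\Xi(\nu_\sigma,Ce_{\tau-\sigma})\ \ge\ -c(\sigma)\,\Xi(C,Ce_{\tau-\sigma})\ \ge\ 0 .
\]
The last inequality is strict almost everywhere unless $C[Z]=I$.

It remains to let $\sigma\uparrow\tau$. For $k<N$ we have $(Ce_\epsilon)[Z]\succeq e^{-\epsilon}(d_k/m)P_k[Z]$, and $P_k[Z]$ has rank at most $d_k$. So \eqref{eq:xi} gives $\xi_k(Ce_\epsilon)\le(e^\epsilon-1)/m$. The nondecreasing function $\Xi(\nu_\sigma,Ce_{\tau-\sigma})$ thus has a nonpositive limit, and its value at $\sigma=0$ is $\Xi(W,Ce_\tau)$.
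\end{proof}

\begin{corollary}[Monotone weights]\label{cor:mono}
The conclusion of Theorem~\ref{thm:main} holds whenever $b_0\ge\dots\ge b_M$.
\end{corollary}
\begin{proof}
If $M<N$, then $W^*$ is admissible by Lemma~\ref{lem:adm}(a). If $M=N$, then $W^*$ is the sum of $mb_NC$ and the admissible polynomial $\sum_{k<N}d_k(b_k-b_N)P_k$. Apply Proposition~\ref{prop:adm} and \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
In case (i), $W^*$ is admissible by Lemma~\ref{lem:adm}(b), and Proposition~\ref{prop:adm} applies.

In case (ii), put $u_k=mv_k\in[1-S_0,1+S_0]$. By the Christoffel--Darboux formula, $(P_k-P_{k+1})/(1-t)$ is a positive multiple of $\sum_{i\le k}d_iP_i$. Its modulus on $[-1,1]$ is therefore largest at $t=1$, where it equals $(2k+n-1)/(n-1)$. With $y$ as in \eqref{eq:amos}, this gives $|u_k-u_{k+1}|\le2yS_1/(n-1)$. Also $(u_k+u_{k+1})/u_{k+1}^2\le2/(1-S_0)^2$. Hence
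\[
\frac{v_k^2}{v_{k+1}^2}\le1+\frac{4yS_1}{(n-1)(1-S_0)^2}\le1+y\le\frac{\beta_k}{\beta_{k+1}},
\]
and Corollary~\ref{cor:mono} applies.
\end{proof}

For example, case (i) shows that for every bandwidth the unique minimizer is the cross-polytope for $(s,m)=(n+1,2n)$, the $E_8$ root system for $(n,m)=(8,240)$ and $M\le2$, and the set of Leech minimal vectors for $(n,m)=(24,196560)$ and $M\le3$.

\begin{remark}[Quadrature and other kernels]
For $s=1$, the number $\beta_0F(Z)$ is the squared worst-case error of the best quadrature rule with nodes $Z$. Hence the equal-weight rule on any sharp configuration is optimal among all $m$-point rules with arbitrary real weights. Moreover, in case (i) we have proved $\xi_k(e_\alpha)\le0$ separately for each $k\le M$ and all $\alpha$. By subadditivity, case (i) holds for every kernel $\int e_\alpha\,d\pi(\alpha)$, where $\pi\ne0$ is a finite positive measure on $(0,\infty)$. This includes the restrictions of Mat\'ern kernels and inverse multiquadrics.
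\end{remark}

\section{Results on the Circle}\label{sec:circle}

The regular $m$-gon is sharp with $N=\lfloor m/2\rfloor$. Here $s=2M+1$ and $v_k=\sum_{j\in\Zb}\beta_{|k+jm|}$, so $F^*$ is the aliasing formula of \cite[Thm.~13]{Sch}. That formula now becomes a lower bound for all configurations.

\begin{corollary}[Circle]\label{cor:circle}
Let $s=2M+1\le m$. Suppose that $m\ge2s-2$, or $m\ge64/\ell^2$, or $\ell\le\frac34\sin(\pi/m)$, or $m=3$. Then every set of $m$ landmarks on $\Sph^1$ satisfies
\[
F(Z)\ \ge\ \sum_{|k|\le M}\frac{\sum_{j\ne0}\beta_{|k+jm|}}{\sum_{j\in\Zb}\beta_{|k+jm|}},
\]
with equality if and only if $Z$ is equispaced.
\end{corollary}
\begin{proof}
The first, second and fourth conditions fall under cases (i), (iii) and (v) of Theorem~\ref{thm:main}. For the third, note that $\sin^2(\pi j/m)\ge j\sin^2(\pi/m)$ for $1\le j\le m/2$. This follows from $4\cos^2(\pi/m)\ge2$ if $j=2$, and from $\sin(\pi j/m)\ge2j/m$ if $j\ge3$. So $\alpha(1-\cos(2\pi j/m))\ge32j/9$. Summing the resulting series gives $S_0<0.059$ and $S_1<0.216$, and case (ii) applies.
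\end{proof}

At the bandwidth $\ell=0.8$ of \cite{Sch}, this covers $(s,m)=(3,3)$ and $(5,10)$. It also covers $(9,17)$, where the optimizer did not reach equispaced points. It does not cover $m=s\in\{5,7,9\}$ at that bandwidth.

\begin{remark}[Tightness alone is not enough]
Minimality fails in the generality of \cite[Thm.~7]{Sch}. Take the kernel $1+\cos\theta+\epsilon\cos4\theta$ with $0<\epsilon<1$, and let $m=s=3$. At equispaced points the tail aliases onto the frequencies $\pm1$, and $F=2\epsilon/(1+\epsilon)$. At $\{0,\pi/2,\pi\}$ it aliases onto the constant, and $F=\epsilon/(1+\epsilon)$. Adding a small multiple of a Gaussian makes the kernel strictly positive definite and preserves the strict inequality.
\end{remark}

\section{Results on the Sphere}\label{sec:sphere}

After case (i), what remains of cases (iv) and (v) is the simplex with $M=1$ and the icosahedron with $M=2$. For wide kernels the weights $b_k$ increase with $k$, so Corollary~\ref{cor:mono} does not apply. We instead add the zeros of $P_M$ to the interpolation nodes. The remainder in \eqref{eq:HG} is then covered by Lemma~\ref{lem:rank}, and only a polynomial of low degree is left. By homogeneity we may replace $e_\alpha$ by $f(t)=e^{\alpha t}$.

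\subsection{The Simplex and the Tetrahedron}

Let $Z^*$ be the regular simplex, a $2$-design with $m=n+1$ and $t_1=-1/n$.

\begin{lemma}[A quadratic kernel]\label{lem:quad}
The polynomial $R=(1+t)(t+3/n)$ satisfies $\xi_1(R)\le0$.
\end{lemma}
\begin{proof}
Identify $\Yc_1$ with $\R^n$ so that $\phi_1(x)=x$. The block matrix $\Pi=\frac1n[\Gamma_a\Gamma_b]_{a,b}$ is an orthogonal projector, and $(x\otimes I)^*\Pi(y\otimes I)=\hat x\hat y/n$. The matrix
\[
T=\sum_j(w_j\otimes E_j)(z_j\otimes E_j)^*(I+\Pi)
\]
has rank at most $m\varrho$. Using $(I+\Pi)^2=I+3\Pi$ and \eqref{eq:spin}, we find $\|T\|_F^2=\frac\varrho2\Qc_R(w)$ and $\tr T=\varrho\frac mnL(w)$. So \eqref{eq:rank} gives $\Qc_R(w)\ge2mL(w)^2/n^2$. Finally, $v_1(R)=(R(1)-R(t_1))/m=2m/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv), and of (v) for the triangle and tetrahedron]
By Corollary~\ref{cor:mono} we may assume $\theta:=b_0/b_1<1$. Put $c=t+1/n$ and $x=\alpha/n$. Interpolation at $t_1,-1$ and at $t_1,0,t_1$ gives, with Gaussian mixtures $g_1$ and $g_2$,
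\begin{align*}
f&=e^{-x}+\varepsilon c+(1+t)c\,g_1,\\
f&=e^{-x}+f_1c+f_2\,tc+tc^2g_2=e^{-x}(1-\eta)-\Delta c+f_2R+tc^2g_2 .
\end{align*}
Here $\varepsilon=f[t_1,-1]$, $f_1=f[t_1,0]=ne^{-x}(e^x-1)$, $f_2=n^2e^{-x}(e^x-1-x)$, and
\[
\Delta=\Big(1+\frac2n\Big)f_2-f_1,\qquad \eta=2(n-1)(e^x-1-x).
\]
Average the two expansions with weights $\theta$ and $1-\theta$. The terms that are multiples of $1$ and $c$ add up to a linear polynomial, which lies in $\Kc$ provided that
\begin{equation}\label{eq:cond}
(\theta^{-1}-1)\Delta\le\varepsilon\qquad\text{and}\qquad(1-\theta)\eta\le1 .
\end{equation}
Assume this. Use the averaged expansion for $\xi_1$ and the first expansion for $\xi_0$. Lemmas~\ref{lem:exact} and~\ref{lem:quad} give
\[
\Xi(W^*,f)\le mb_0\,\Xi\big(C,(1+t)c\,g_1\big)+n(b_1-b_0)\,\xi_1(tc^2g_2).
\]
The first term is nonpositive by Lemma~\ref{lem:rank}(b). So is the second, by Lemma~\ref{lem:rank}(a) with $W=t$ and $\chi=Ce_{\tau/2}$. Equality forces the Gram matrix of $Z$ to be $I-A/n$ for the adjacency matrix $A$ of a graph. This Gram matrix is singular, so a graph on $n+1$ vertices has eigenvalue $n$. It is therefore complete, and $Z$ is a regular simplex.

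It remains to check \eqref{eq:cond}. Comparing power series gives $f_2\le\alpha f_1/2$. Also $\varepsilon\ge e^{-\alpha/2}f_1$, because $f[u-r,u+r]=e^{\alpha u}\sinh(\alpha r)/r$ increases with $r$. Hence
\[
\Delta\le\varepsilon D,\qquad D:=e^{\alpha/2}\max\Big(0,\frac{n+2}{2n}\alpha-1\Big).
\]
For $\alpha\le1$ we have $D=0$ and $\eta\le(n-1)x^2e^x<1$. This proves (iv).

Now let $n\in\{2,3\}$ and $\kappa=e_\alpha(t_1)$. For $\alpha\ge2.5$, the quantities $S_0=n\kappa$ and $S_1=(n+1)\alpha\kappa$ decrease, and they satisfy (ii) at $\alpha=2.5$. For $1\le\alpha\le2.5$, \eqref{eq:amos} gives
\[
\theta^{-1}\le\frac{2\alpha}{n-1+\sqrt{4\alpha^2+(n-1)^2}}\cdot\Big(\frac{1+n\kappa}{1-\kappa}\Big)^2 .
\]
The first factor and $D$ are nondecreasing in $\alpha$, and the second factor decreases. Evaluating each at the appropriate endpoint gives the following upper bounds for $(\theta^{-1},D)$.
\begin{center}
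\begin{tabular}{@{}lcccc@{}}
\toprule
$\alpha$ & $[1,1.3]$ & $[1.3,1.6]$ & $[1.6,2]$ & $[2,2.5]$\\
\midrule
$n=2$ & $(2.39,\,0.58)$ & $(1.65,\,1.34)$ & $(1.32,\,2.72)$ & $(1.10,\,5.24)$\\
$n=3$ & $(2.92,\,0.16)$ & $(1.92,\,0.75)$ & $(1.47,\,1.82)$ & $(1.15,\,3.79)$\\
\bottomrule
\end{tabular}
\end{center}
In every entry $(\theta^{-1}-1)D<1$. Finally, $\eta<1$ for $\alpha\le1.6$, while $\eta<3$ and $1-\theta<\frac13$ on $[1.6,2.5]$.
\end{proof}

\subsection{The Icosahedron}

Let $Z^*$ be the icosahedron, an antipodal $5$-design with inner products $-1$ and $\pm1/\sqrt5$, and put $J=t^2-\frac15$. The role of $R$ is now played by a family of sextics.

\begin{lemma}[A family of sextic kernels]\label{lem:sextic}
For $U\ge\frac{13}{15}$ we have $\xi_2(A_U)\le0$, where
\[
A_U=\Big(t^2+Ut+U-\frac{13}{15}\Big)\Big(t^4+Ut^3+\Big(U-\frac65\Big)t^2+\frac{U^2}5-\frac U3+\frac15\Big).
\]
\end{lemma}
\begin{proof}
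Let $B$ be the first factor, let $\gamma$ be $\frac32$ times the second, and put $\delta=BP_2$. Their Legendre coefficients are
\[
(\delta_0,\dots,\delta_4)=\Big(\frac2{15},\frac{2U}5,U-\frac{12}{35},\frac{3U}5,\frac{12}{35}\Big),\qquad
(\gamma_0,\dots,\gamma_4)=\Big(\frac{3U^2}{10},\frac{9U}{10},U-\frac{12}{35},\frac{3U}5,\frac{12}{35}\Big).
\]
On the nodes $\pm1,\pm1/\sqrt5$ we have $P_4=P_2$, and $\avg{P_3^2}=\frac13$. So the numbers $v_k(\gamma)$, $0\le k\le4$, are $\gamma_0,\ \gamma_1/3,\ U/5,\ U/5,\ U/5$. It follows that $\delta_k=(U/5)^2\gamma_k/v_k(\gamma)^2$ and $\sum_k\gamma_k/v_k(\gamma)=12$. By Lemma~\ref{lem:transfer} and the pseudoinverse form of \eqref{eq:xi},
\[
\xi_2(B\gamma)\le\Xi(\delta,\gamma)=(U/5)^2\big(\operatorname{rank}\gamma[Z]-12\big)\le0 .\qedhere
\]
\end{proof}

\begin{lemma}[Decomposition of the interpolant]\label{lem:decomp}
Let $0<\alpha\le3$, and let $h$ interpolate $f$ at the seven zeros of $(1+t)P_2J^2$. Then $h$ is a nonnegative combination of two polynomials $A_U$ with $U\ge\frac{13}{15}$ and of $1,P_2,t,t^3,t^5$.
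\end{lemma}

The proof is an elementary computation, given in Appendix~\ref{app:ico}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(v) for the icosahedron with $s=9$]
First let $\alpha\le3$. By \eqref{eq:HG}, $f=h+(1+t)P_2J^2g$ for a Gaussian mixture $g$. The second term has $\xi_2\le0$ by Lemma~\ref{lem:rank}(b), with $W=P_2$ and $\chi=\frac54Je_{\tau/2}\in\Kc$. Lemma~\ref{lem:exact} applies with $k=2$ to $1$ and $P_2$ by the design property, and to $t,t^3,t^5$ by antipodality. With Lemmas~\ref{lem:sextic} and~\ref{lem:decomp} we conclude that $\xi_2(f)\le0$. Since $P_0$ and $P_1$ are admissible, Proposition~\ref{prop:adm} handles $\xi_0$ and $\xi_1$ and gives the equality case.

Now let $\alpha\ge3$. We first show that $W^*$ is admissible if $b_0+b_1\ge b_2$. Write $e^\sigma\nu_\sigma=a_2J+a_1t+a_0$, with initial values $(a_2,a_1,a_0)=(\frac{15}2b_2,\,3b_1,\,b_0-b_2)$. Reducing modulo $(1+t)J$ gives $a_2'=a_1-a_2$, $a_1'=a_0$ and $a_0'=a_1/5$. With $y_1=a_1+3a_0$ and $y_0=\frac2{15}a_2+a_0$, this becomes
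\[
a_2'=a_1-a_2,\qquad a_1'=\frac{y_1-a_1}3,\qquad y_1'=\frac{y_1}3+\frac{4a_1}{15},\qquad y_0'=\frac{y_1}3-y_0 .
\]
The off-diagonal coefficients are nonnegative. So are the initial values, since $y_1(0)=3(b_0+b_1-b_2)$ and $y_0(0)=b_0$. Hence all four functions stay nonnegative, and $e^\sigma\nu_\sigma=\frac23a_2P_2+a_1P_1+y_0\in\Kc$.

By Proposition~\ref{prop:adm}, it remains to check that $b_0+b_1\ge b_2$. Let $\kappa_1,\kappa_2,\kappa_3$ be the values of $e_\alpha$ at $1/\sqrt5,-1/\sqrt5,-1$. Then
\[
12v_0=1+5\kappa_1+5\kappa_2+\kappa_3,\quad 12v_1=1+\sqrt5(\kappa_1-\kappa_2)-\kappa_3,\quad 12v_2=1-\kappa_1-\kappa_2+\kappa_3 .
\]
For $\alpha\ge3$ we have $\kappa_2\le0.07\kappa_1$ and $\kappa_3\le0.02\kappa_1$. Differentiation then shows that $v_0$ and $v_1$ decrease and $v_2$ increases, so $\Theta_k=v_2^2/v_k^2$ increases for $k=0,1$. With $x=1/\alpha$ we have $\beta_1/\beta_0=\coth\alpha-x\ge1-x$ and $\beta_2/\beta_0=1-3x\beta_1/\beta_0$. It therefore suffices that
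\[
\Theta_0+(1-x)\Theta_1\ge1-3x+3x^2 .
\]
Evaluation at the left endpoints bounds $(\Theta_0,\Theta_1)$ below by $(0.156,0.328)$ on $[3,3.5]$, by $(0.234,0.422)$ on $[3.5,5]$, and by $(0.50,0.67)$ on $[5,\infty)$. With these constants the inequality holds at both ends of each interval. It then holds throughout, because the right side is convex in $x$.
\end{proof}

At $\ell=0.8$, the values of $F^*$ for $(s,m)=(4,4),(4,6),(4,12),(9,12)$ are $1.214$, $0.422$, $0.0124$ and $0.324$, in agreement with \cite{Sch}. The table of Platonic solids in \cite{Sch} also lists the icosahedron as a saddle point for $s=4$, on the basis of a numerically computed Hessian. That entry is incompatible with Theorem~\ref{thm:main}(i), by which the icosahedron is the global minimizer.

\appendix

\section{The polygon and the icosahedron}

\subsection{Proof of Theorem~\ref{thm:main}(iii)}\label{app:circle}

Regard the landmarks as complex numbers of modulus one, and extend $\beta_k$, $v_k$ and $b_k$ evenly to $k\in\Zb$. Let $\mathcal E$ be the space of sequences $y_d=\sum_jc_jz_j^d$, $d\in\Zb$. It has dimension $m$ and is invariant under shifts and under $y_d\mapsto\overline{y_{-d}}$. For a nonnegative summable sequence $a$, put
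\[
\Lambda_y(a)=(2\re y_0-1)\sum_ja_{jm}-\sum_da_d|y_d|^2,\qquad \zeta(a)=\sup_{y\in\mathcal E}\Lambda_y(a).
\]
The functional $\zeta$ is invariant under the reflection $d\mapsto-d$. Completing the square and comparing with \eqref{eq:xi} gives $\zeta(\beta_{k+\cdot})=\xi_{|k|}(e_\alpha)$, and this supremum is attained. Hence
\[
\Xi(W^*,e_\alpha)=\sum_{|k|\le M}\zeta(a^k),\qquad a^k_d=b_k\beta_{k+d}.
\]

We need two facts. First, if $a$ vanishes on $m\Zb\setminus\{0\}$, then
\begin{equation}\label{eq:triv}
\Lambda_y(a)=-a_0|y_0-1|^2-\sum_{d\ne0}a_d|y_d|^2\le0 .
\end{equation}
Second, let $j\ge1$, and let the sequence $\gamma$ be positive on $X=\{0,1,\dots,m-1,jm\}$ and zero elsewhere, with $\gamma_0=\gamma_{jm}$. Then
\begin{equation}\label{eq:atom}
\frac12\zeta(\gamma)+\frac12\zeta(\gamma_{jm-\cdot})+\sum_{i=1}^{m-1}\frac{2\gamma_0}{\gamma_i}\,\zeta(\gamma_{i+\cdot})\le0 .
\end{equation}
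Indeed, let $\Pi$ be the orthogonal projector of $\mathbb C^X$ onto $\{(\sqrt{\gamma_i}\,y_i)_{i\in X}:y\in\mathcal E\}$. Then $\zeta(\gamma_{i+\cdot})$ equals $2\gamma_0(2\Pi_{ii}-1)$ for $i\in\{0,jm\}$, and $\gamma_i(\Pi_{ii}-1)$ for $0<i<m$. The left side of \eqref{eq:atom} is thus $2\gamma_0(\tr\Pi-m)\le0$.

For each $|k|\le M$ and $j\ge1$ we take one instance of \eqref{eq:atom}, with $\gamma_0=\beta_l$ for $l=k+jm$, and multiply it by $b_k$. We absorb the scalar factors into its sequences and assign each sequence to one of the $a^{k'}$. The first two are always assigned to $a^k$, where they supply the entry $a^k_{jm}$ exactly. The others vanish on $m\Zb\setminus\{0\}$. We also use the mirror image of the whole assignment under $(k,d)\mapsto(-k,-d)$. All entries $a^k_d$ with $d\in m\Zb\setminus\{0\}$ are then matched exactly.

At any other $d$, call the amount assigned to $a^k_d$, divided by $a^k_d$, the \emph{load}. We choose the sequences so that every load is less than $1$. Put $r=\alpha/m\le\frac1{64}$. The $\beta_i$ decrease in $|i|$, and the power series of $I_i$ gives $\beta_i/\beta_{i-1}\le\alpha/(2i)$. This ratio is at most $r$ for $i\ge m/2$, and at most $2r$ for $i\ge m/4$.

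\emph{The instances with $j\ge2$.} Take $\gamma=\beta_l$ on $X$, and assign all terms to $a^k$. For $(j-1)m<d<jm$ their sum is $\frac52b_k\beta_l$, which gives a load of at most $\frac52r$. These ranges of $d$ are disjoint. For $|d|=m-e$ with $1\le e\le m$, the sum is at most $(2e+1)b_k\beta_l$. Since $|k|\le\lfloor(m-1)/2\rfloor$, we have $\beta_l/\beta_{k+d}\le r^{(j-2)m+e+1}$. Summing over $j$ and the mirror images gives a load of at most $7r^2$ there. So these instances contribute at most $3r$ everywhere.

\emph{The instances with $j=1$.} Take $\gamma_i=\gamma_{m-i}=\frac12\beta_{l-i}$ for $1\le i\le m/2$. For every integer $x\in[-l,k]$ and $0\le i\le m$ we have $|x+i|\le l-\min(i,m-i)$. Therefore
\begin{equation}\label{eq:place}
\gamma_i\le\beta_{x+i}\quad(0\le i\le m),\qquad \gamma_i\le\tfrac12\beta_{x+i}\quad(0<i<m).
\end{equation}
The first two terms of \eqref{eq:atom} add up to $b_k\gamma$. By \eqref{eq:place} with $x=k$, their load is at most $\frac12$ for $0<d<m$, and it is at most $r$ at $d=0$. With the mirror images it is at most $\frac12$ everywhere.

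Reflect the terms with $i>m/2$. What is left to assign is, for each $1\le i\le m/2$, a multiple of $\gamma_{i+\cdot}$ with coefficient at most $8b_k\beta_l/\beta_{l-i}$.
\begin{itemize}[leftmargin=*]
\item If $i\le l+k$, assign it to $a^k$ and use \eqref{eq:place} with $x=k-i$. Since $l-i\ge\max(-k,k+m/2)\ge m/4$, the load is at most $8r(2r)^{i-1}$. Summing over $i$ and the mirror images gives at most $16r/(1-2r)\le17r$.
\item If $i>l+k$, then $k<-m/4$, and $k'=i-l$ satisfies $k<k'<0$. Assign the term to $a^{k'}$ and use \eqref{eq:place} with $x=-l$. As $b_k\le1/\beta_k$, the load is at most $8(\beta_l/\beta_k)(v_{k'}/\beta_{k'})^2$. Here $\beta_l/\beta_k\le r(2r)^{m-2|k|-1}$. Also $v_{k'}/\beta_{k'}\le1/(1-r)$, because the numbers $|k'+jm|$ with $j\ne0$ are distinct integers exceeding $m/2$. A given $k'$ receives at most one such term from each $k$, and none from the mirror images. The total is at most $8r/((1-4r^2)(1-r)^2)\le9r$.
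\end{itemize}

Every load is thus at most $\frac12+29r<1$. So $a^k$ is the sum of the sequences assigned to it and a remainder that vanishes on $m\Zb\setminus\{0\}$ and is positive elsewhere. Apply $\Lambda_y$ to this decomposition with a maximizing $y$ for each $k$, and sum over $k$. The series converges absolutely, since the sequences $y$ are bounded. Grouping its terms by instance and using \eqref{eq:atom} and \eqref{eq:triv} gives $\Xi(W^*,e_\alpha)\le0$.

If equality holds, then \eqref{eq:triv} produces $y\in\mathcal E$ with $y_0=1$ and $y_d=0$ for $0<|d|<m$. Write $\prod_j(z-z_j)=\sum_i\pi_iz^i$. Then $\pi_e=\sum_i\pi_iy_{i-e}=0$ for $0<e<m$, so $Z$ is equispaced. \qed

\subsection{Proof of Lemma~\ref{lem:decomp}}\label{app:ico}

Let $G=J^2(t^2-\frac13)=t^6-\frac{11}{15}t^4+\frac{13}{75}t^2-\frac1{75}$, and write $h=\sum_{i\le5}a_it^i+a_6G$ with $a_i=\vartheta_i\alpha^i/i!$. Define $H_j$ by $\sum_jH_jy^j=(1-y/5)^{-2}(1-y/3)^{-1}$. Then $H_{-1}=0$, $H_0=1$, $H_1=\frac{11}{15}$, $H_2=\frac{82}{225}$, and $0\le H_j\le1$. For $j\ge3$,
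\[
t^{2j}\equiv H_{j-2}\,t^4-\frac{13H_{j-3}-H_{j-4}}{75}\,t^2+\frac{H_{j-3}}{75}\pmod G .
\]
Reducing the Taylor series of $f$ term by term gives, for $0<\alpha\le3$,
\[
\vartheta_0,\vartheta_1\ge1,\qquad\vartheta_2,\vartheta_3\ge0.95,\qquad1\le\vartheta_4\le1+\frac{\alpha^2}{36},\qquad\vartheta_5\ge1+\frac{11\alpha^2}{630}.
\]
The coefficient $a_6$ is the divided difference of $f$ at all seven nodes, so
\[
\vartheta_6=\sum_{j\ge0}\frac{6!\,(-\alpha)^j}{(6+j)!}\sum_{0\le i\le j/2}H_i .
\]
The terms alternate and decrease in modulus. Truncating after $j=3$ and after $j=4$ gives
\[
\frac34\le1-\frac\alpha7+\frac{\alpha^2}{49}\le\vartheta_6\le1-\frac\alpha{15}.
\]

Put $V=24/\alpha\ge8$, $U=V-\frac{43}{15}$ and $U_0=\frac{13}{15}$, and let $D=(A_U-A_{U_0})/(U-U_0)$. Expansion gives
\begin{align*}
A_{U_0}&=G+\tfrac{26}{15}t^5+\tfrac{259}{225}t^4-\tfrac{13}{45}t^3-\tfrac{14}{125}t^2+\tfrac{299}{5625}t+\tfrac1{75},\\
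D&=2t^5+Vt^4+\big(2V-\tfrac{91}{15}\big)t^3+\tfrac65(V-4)t^2+D_1t+D_0,
\end{align*}
where $D_1=\frac{U^2}5-\frac{4U}{25}+\frac{23}{375}\le\frac15(V-3)^2$ and $D_0=\frac{U^2}5-\frac U3+\frac15\le\frac15(V-3.6)^2$.

Let $\lambda=(a_4-\frac{259}{225}a_6)/V$. The bounds on $\vartheta_4$ and $\vartheta_6$, together with $U-U_0\ge V/2$, give
\[
0\le\lambda\le\frac{\alpha^5}{576}\le(U-U_0)\,a_6 .
\]
Hence $a_6A_{U_0}+\lambda D$ is a nonnegative combination of $A_{U_0}$ and $A_U$. The remainder $h-a_6A_{U_0}-\lambda D=\sum_i\rho_it^i$ has $\rho_6=\rho_4=0$. For $0<\alpha\le3$, its other coefficients satisfy
\begin{align*}
\rho_5&\ge\frac{\alpha^5}{120}\Big(\frac7{12}-\frac{13\alpha}{45}+\Big(\frac{11}{630}+\frac{13}{675}\Big)\alpha^2\Big)>0,\\
\rho_3&\ge\frac{\alpha^3}6\Big(0.95-\frac\alpha2+\frac{\alpha^2}{16}\Big)>0,\\
\rho_2&\ge\frac{\alpha^2}2\Big(0.95-\frac{\alpha^2(6-\alpha)}{60}\Big)\ge\frac{\alpha^2}4,\\
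\rho_1&\ge\alpha-0.06\,\frac{\alpha^6}{720}-\frac{\alpha^3(8-\alpha)^2}{320}>0,\\
\rho_0&\ge1-\frac{\alpha^6}{75\cdot720}-\frac{\alpha^3(20-3\alpha)^2}{2000}\ge0.98-0.55\,\alpha .
\end{align*}
The last two lines use $\alpha(8-\alpha)\le15$ and $\alpha(20-3\alpha)\le33$. Finally, $\rho_2t^2+\rho_0=\frac23\rho_2P_2+(\rho_0+\frac13\rho_2)$, and $\rho_0+\frac13\rho_2\ge0.98-0.55\alpha+\alpha^2/12>0$. \qed

\end{document}
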